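# A Sublinear-Time Parallel Primal-Dual Method for the Assignment Problem with Arbitrary Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $n\times n$ assignment problem with arbitrary $L$-bit integer costs can be solved exactly by a randomized parallel algorithm in time $O(n^{1-c}\log^{O(1)}L)$, using a number of processors polynomial in $n$ and $L$. Here $c>0$ is an absolute constant. The same bound, with the number of arcs in place of $n$, holds for minimum cost flow with unit capacities. To our knowledge, earlier bounds with polynomially many processors were at least linear in $\min\{n,L\}$. The method confines the node prices to small intervals at the expense of a few extra augmentations. Its main tool is a rule for predicting prices that are sums of costs along unknown paths. The result is theoretical: $c$ is very small and the degree of the processor bound is very large.

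**Keywords:** Network programming, primal-dual, assignment, parallel complexity

## 1. Introduction

Let a directed graph have node set $\mathcal N$ and a set $\mathcal A$ of $m$ arcs. Parallel arcs are allowed. Given integer costs $a_{ij}$ of at most $L\ge2$ bits and integer supplies $s_i$, we study the unit-capacity problem

$$\text{minimize}\quad\sum_{(i,j)\in\mathcal A}a_{ij}f_{ij}\tag{LNF}$$

subject to

$$\sum_{\{j|(i,j)\in\mathcal A\}}f_{ij}-\sum_{\{j|(j,i)\in\mathcal A\}}f_{ji}=s_i\quad\forall\,i\in\mathcal N,\qquad 0\le f_{ij}\le1\quad\forall\,(i,j)\in\mathcal A.$$

Its best-known special case is the assignment of $n$ persons to $n$ objects.

The primal-dual method solves the assignment problem by $n$ successive augmentations. Balas et al. [2] computed several augmenting paths at once. Bertsekas and Castañon [4] extended this approach to asynchronous operation and to general networks. They proved finite termination, and found experimentally that the speedup levels off. Since all the paths may conflict, their work leaves a basic question open: can the worst-case parallel time be made substantially smaller than the number of augmentations, whatever the costs?

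For small costs the answer is yes. Polynomially bounded costs can be handled in polylogarithmic time, with randomization [13, 18] or without it [6]. Scaling extends this to time roughly proportional to $L$ [20]. The more economical methods of [5, 9] also take time at least proportional to $L$. For large costs, the best bound we know is the nearly linear one obtained by performing shortest path computations one after another; see [12, 19]. Thus no sublinear bound was available for $L\ge n$.

Whether weighted matching with binary weights is in NC or is P-complete is a long-standing open problem [11]. It contains the evaluation of comparator circuits. Sublinear algorithms are known for that problem and for stable matching [8, 17], but they use only the order of the data and do not apply to sums of costs.

In this paper we obtain a sublinear bound with no assumption on the costs. Put

$$\beta=1/40000,\qquad\gamma=\beta/24,$$

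and let $\tilde O$ hide powers of the logarithm of the input length. With polynomially many processors and with high probability, we solve (LNF) in time $\tilde O(m^{1-\gamma})$ (Proposition 2). We solve the assignment problem, on a graph of any density, in time $\tilde O(n^{1-\gamma/3})$ (Proposition 4). Optimal prices are also returned, so the answer can be checked.

The algorithm is not strongly polynomial, since the number of processors depends on $L$. Some restriction on the capacities is to be expected. With binary capacities, a network with $O(m)$ arcs simulates a Boolean circuit of size $m$ [10], so a similar bound would speed up every circuit.

The difficulty is that large costs may cancel along a path. The price of a node may then matter to very high precision, although it is one of exponentially many path sums. We alternate an auction on a grid of prices with a rule that refines the grid around predicted sums. We show that after few alternations the flows at one distinguished node are almost all correct. This allows us to compare all prices with given thresholds, and a small number of comparisons splits the problem.

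Several ingredients come from earlier work.

- Finishing with a few augmentations follows [9, 17].
- The grid auction is a version of the process of Kelso and Crawford [14]. Its cut inequality reflects the lattice structure behind the max-rule of [2, 4], and our use of medians is related to [21].
- The analysis of the predictions uses the halving principle [16] and the bunches of Thorup and Zwick [22].
- The reference prices of Lemma 3 are in the spirit of [23] and use the rounding of [15].
- The last section adapts the reweighting of Clarkson [7], which Assadi [1] applied to matching.

Section 2 describes the method in terms of price comparisons, and Section 3 bounds its running time. Sections 4 and 5 give the auction and the prediction rule, and Section 6 combines them to implement the comparisons. Section 7 treats dense assignment problems.

## 2. The parallel primal-dual method

We work on a PRAM with polynomially many processors. Arithmetic, sorting, matrix powers and shortest paths take time $\tilde O(1)$. Unit-capacity maximum flow takes time $\tilde O(1)$ with high probability [13, 18]. We may therefore assume that (LNF) is feasible.

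Isolated nodes are discarded. We write $d_i$ for the degree of $i$, and $\operatorname{vol}(X)=\sum_{i\in X}d_i$. All flows satisfy the capacity constraints. The *surplus* $g_i$ is $s_i$ plus the inflow minus the outflow at $i$, and $g(X)=\sum_{i\in X}g_i$. In a feasible problem, $|g_i|\le d_i$ for every flow. The norm $\|\cdot\|$ is the $\ell_1$ norm.

For prices $p$, the *reduced cost* of $(i,j)$ is $r_{ij}=a_{ij}+p_j-p_i$. A *step* from $i$ to $j$ traverses an arc $(i,j)$ forward or an arc $(j,i)$ backward, and has reduced cost $r_{ij}$ or $-r_{ji}$, respectively. It is *unblocked* if more flow can be sent in its direction. A pair $(f,p)$ satisfies *complementary slackness* (CS) if all unblocked steps have nonnegative reduced cost.

We use three standard facts [3].

- A feasible flow is optimal if and only if it satisfies CS with some $p$.
- A primal-dual iteration is one shortest path computation. It preserves CS and integrality, and lowers $\|g\|$ by at least 2.
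- A difference $f'-f$ decomposes into simple paths and cycles that are unblocked for $f$ and whose reversals are unblocked for $f'$. For integer flows these are arc-disjoint.

A *box* is a nonempty product $B=\prod_i[l_i,u_i]$, whose ends are integers or infinite. Its *defect* $\Delta(B)$ is the minimum of $\|g\|$ over pairs $(f,p)$ that satisfy CS and have $p\in B$. An arc is *decided* by $B$ if its reduced cost has the same nonzero sign throughout $B$.

LEMMA 1.

*(a) Changing the supplies from $s$ to $s'$ changes $\Delta(B)$ by at most $\|s-s'\|$.*

*(b) If $(f,p)$ satisfies CS and $p_i\in[l_i,u_i]$ for $i\notin X$, then $\Delta(B)\le\|g\|+2\operatorname{vol}(X)$.*

*(c) Let $(f,p)$ satisfy CS, with $p\in B$ and*

$$g_i>0\Rightarrow p_i=u_i,\qquad g_i<0\Rightarrow p_i=l_i.\tag1$$

*Then some flow has these properties for the same $p$ and has $\|g\|=\Delta(B)$. It can be taken integer if $f$ and $s$ are integer.*

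*Proof.* Part (a) is immediate. For (b), move the prices in $X$ into their intervals and reset the incident flows to satisfy CS.

For (c), choose $f$ with the stated properties and the least $\|g\|$, among integer flows in the integer case. Suppose a CS pair $(f',p')$ with $p'\in B$ has $\|g'\|<\|g\|$. By convexity of the norm, the decomposition of $f'-f$ contains a path from some $i$ with $g_i>0$ to some $j$ with $g_j<0$. Its reduced cost is nonnegative for $p$ and nonpositive for $p'$. The former minus the latter is $(l_j-p'_j)-(u_i-p'_i)\le0$, so both vanish. Augmenting along the path preserves CS and (1) and lowers $\|g\|$, a contradiction. □

LEMMA 2. *Let $f$ be an integer feasible flow that is optimal among those agreeing with it on a set $F$ of arcs. Suppose some integer optimal flow differs from $f$ on at most $k$ arcs of $F$. Then such an optimal flow can be found in time $\tilde O(k+1)$.*

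*Proof.* The function $d(x)=\sum_{e\in F}|x_e-f_e|$ is affine on flows. We maintain an integer feasible flow $x$ that minimizes cost plus $\mu d$ for some $\mu>0$, starting from $f$ with $\mu$ large. Comparison with the assumed optimal flow gives $d(x)\le k$.

If $x$ is not optimal, there are unblocked cycles of negative cost, and each of them increases $d$. Among the unblocked cycles that increase $d$, choose one with the largest ratio $\mu'$ of cost saved to increase in $d$. Then $0<\mu'\le\mu$, and no unblocked cycle is negative for cost plus $\mu'd$. Augmenting along the chosen cycle preserves the invariant, with $\mu'$ in place of $\mu$, and increases $d$. So there are at most $k$ augmentations.

To find the cycle, take min-plus powers of the matrix indexed by pairs (node, change in $d$), for walks of at most $|\mathcal N|$ steps. A maximizing closed walk with the fewest steps is a simple cycle. □

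A *rooted* network has a distinguished node 0, whose price is always 0. The *box arcs* at $i$ are copies of an arc $(i,0)$ of cost $u_i$ and of an arc $(0,i)$ of cost $-l_i$. Those with infinite cost are omitted. Under CS, if $p_i>u_i$ then the former are all saturated and the latter are all empty, and symmetrically if $p_i<l_i$. If $p\in B$, the net flows from the nodes to the root along box arcs obey the sign conditions (1).

Our basic operation is the following *comparison*. Its proof occupies Sections 4–6.

PROPOSITION 1. *Given a feasible problem, a box $B$ and integer thresholds $\theta_i$, one can compute in deterministic time $\tilde O(m^{1/4})$ a box $B'\subseteq B$ such that each node has $l'_i\ge\theta_i$ or $u'_i\le\theta_i$, and*

$$\Delta(B')\le\Delta(B)+O(m^{1-\beta/3}).$$

*If $B$ is the whole space and $m$ is sufficiently large, then each of the sets $\{i\mid l'_i\ge\theta_i\}$ and $\{i\mid u'_i\le\theta_i\}$ has volume at least $m/2$.*

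Suppose each node has a sorted list of polynomially many thresholds. By binary search, $O(\log m)$ comparisons *locate* every node: its interval is placed between two consecutive thresholds or beyond an end of the list.

The first thresholds come from the next lemma. Put

$$\epsilon=m^{-\gamma},\qquad\tau=\lceil1000\,\epsilon^{-2}\ln(2m)\rceil,\qquad W=\lfloor\epsilon m/(10\tau)\rfloor.$$

LEMMA 3. *For sufficiently large $m$, one can find in time $\tilde O(\tau)$, with high probability, prices $q$ and a number $\lambda\ge0$, all integer combinations of the costs, such that:*

*(a) At prices $q$, all but $\epsilon m$ arcs have $|r_{ij}|\le\lambda$.*

*(b) At any prices, more than $W$ arcs have $|r_{ij}|\ge\lambda/m$.*

*Proof.* Let $p^\circ$ minimize the $(W+1)$st largest absolute reduced cost, and let $\lambda^\circ$ be the minimum. Let $Z$ consist of the at most $W$ arcs whose absolute reduced cost at $p^\circ$ exceeds $\lambda^\circ$.

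Consider the stationary lazy random walk $X_0,X_1,\ldots$ on the underlying undirected graph, with transition matrix $Q$. Let $H_t$ be the entropy of $X_t$ given $X_0$. The expected relative entropy of $Q^t(X_1,\cdot)$ with respect to $Q^{t+1}(X_0,\cdot)$ is $H_{t+1}-H_t$. These differences sum to at most $\ln(2m)$.

Choose $t$ uniformly from $\{0,\ldots,\tau-1\}$. By Pinsker's inequality, the expected $\ell_1$ distance between the two distributions is at most $\sqrt{2\ln(2m)/\tau}$. The walk stays put with probability $1/2$. Hence, by the triangle inequality, a uniformly random arc $(i,j)$ satisfies

$$E\|Q^t(i,\cdot)-Q^t(j,\cdot)\|\le2\sqrt{2\ln(2m)/\tau}\le\epsilon/10.$$

Draw a common sequence of uniform pairs $(v,\xi)\in\mathcal N\times[0,1]$. Node $i$ takes as its *endpoint* the first $v$ with $\xi<Q^t(i,v)$. This endpoint has distribution $Q^t(i,\cdot)$, and two nodes take different endpoints with probability at most the $\ell_1$ distance between their distributions. Sample a $t$-step walk from $i$ conditioned on its endpoint, and let $q_i$ be its cost, with backward arcs counted negatively. Polynomially many random bits implement this with negligible error.

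Suppose the two ends of an arc outside $Z$ have the same endpoint and both walks avoid $Z$. Then the absolute reduced cost of the arc at $q$ is at most $(2\tau+1)\lambda^\circ\le m\lambda^\circ$. By stationarity, the expected number of other arcs is at most $\epsilon m/10+\tau W+W\le0.3\,\epsilon m$.

Repeat the experiment in parallel, and keep the vector $q$ for which (a) holds with the least $\lambda$. With high probability $\lambda\le m\lambda^\circ$, which gives (b). □

Networks of bounded size are solved directly. Larger ones are treated as follows.

**Typical phase of the parallel primal-dual method**

**Step 1 (Reference prices):** For this phase, multiply the costs by $4m$. Compute $q$ and $\lambda$. If $\lambda=0$, take an integer feasible flow, reset the at most $\epsilon m$ arcs with nonzero reduced cost to satisfy CS with $q$, and finish by primal-dual iterations. Otherwise put $\sigma=\lambda/(4m)$. Call a node *narrow* if its current interval has length at most $\sigma$.

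**Step 2 (First comparisons):** Starting from the whole space, compare with the thresholds $q_i$, then $q_i+\lambda$, then $q_i-\lambda$. Call $i$ *central* if its interval lies in $[q_i-\lambda,q_i+\lambda]$. Every other node is *high* (interval in $[q_i+\lambda,\infty)$) or *low* (interval in $(-\infty,q_i-\lambda]$). If the central nodes have volume at most $\epsilon m$, let $F$ be the set of arcs with exactly one high end, and go to Step 4.

**Step 3 (Expansion):** Locate each central node among the multiples of $\sigma$ in its range, so that it becomes narrow. Then repeat the following.

Let $Z$ be the current set of narrow nodes. For each arc joining some $j\notin Z$ to $Z$, the values of $p_j$ at which the arc can have zero reduced cost lie in an interval $[x,x+\sigma]$. Give $j$ the thresholds $x-\sigma$, $x$, $x+\sigma$, $x+2\sigma$ for each such arc, and locate all these nodes.

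Stop when the nodes that have just become narrow have volume at most $\epsilon^4m$. Let $F$ consist of the decided arcs and the arcs with exactly one end in the last set $Z$.

**Step 4 (Recursion):** Fix the decided arcs of $F$ at the flows forced by CS, and the other arcs of $F$ at zero. Delete $F$ and adjust the supplies. Find an integer flow on the remaining network with least $\|g\|$, and subtract $g$ from the supplies, making that network feasible. Solve its connected components recursively and in parallel.

**Step 5 (Repair):** Add a root and $2d_i$ copies of each box arc at $i$, all with zero flow. Apply Lemma 2, with the box arcs as the fixed set, and compute optimal prices. Remove the root, restore $F$ and the original supplies, and reset the undecided arcs of $F$ to satisfy CS. Finish by primal-dual iterations.

## 3. Validity and running time of the method

We first bound the work left for Step 5, and then sum over the phases.

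LEMMA 4. *On reaching Step 4, let $D$ be the larger of $\Delta(B)$ and the number of undecided arcs in $F$. One of the following holds.*

*(a) $D=\tilde O(\epsilon m)$, and each component left after deleting $F$ has at most $4m/5$ arcs.*

*(b) $D=\tilde O(\epsilon W)$, and each such component has at most $m-W/4$ arcs.*

*Proof.* The whole space has defect zero, and each comparison adds $O(\epsilon^8m)$. There are $\tilde O(\epsilon^{-4})$ comparisons, so $\Delta(B)=\tilde O(\epsilon^4m)=\tilde O(\epsilon W)$.

Suppose $F$ comes from Step 2. An arc between a high node and a low node is decided if its absolute reduced cost at $q$ is at most $\lambda$. So at most $2\epsilon m$ arcs of $F$ are undecided. By the last assertion of Proposition 1, the high nodes and the low nodes each have volume at least $m/2-\epsilon m$. This gives (a).

Suppose $F$ comes from Step 3. After each repetition, every node outside $Z$ is narrow or has all its arcs to $Z$ decided. So at most $\epsilon^4m$ arcs of $F$ are undecided. Also $\operatorname{vol}(Z)>\epsilon m\ge W$.

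If $\operatorname{vol}(\mathcal N\setminus Z)>W/2$, each component has volume at most $2m-W/2$, and (b) follows. Otherwise, take any $p\in B$. By Lemma 3(b), more than $W/2$ arcs with both ends in $Z$ have absolute reduced cost at least $4\sigma$ at $p$. Their reduced costs vary by at most $2\sigma$ over $B$. These arcs are therefore decided and belong to $F$, which again gives (b). □

LEMMA 5. *Step 5 produces an optimal flow in time $\tilde O(D+1)$.*

*Proof.* After the flows on $F$ are fixed, the defect of $B$ in the remaining network is at most $3D$. The supplies are then changed by at most $3D$. By Lemma 1(a), the defect for the new supplies is at most $6D$.

The remaining network is feasible, so no node can send or receive $2d_i$ net units along its box arcs. Hence every optimal price vector of the rooted problem lies in $B$. By Lemma 1(c), some integer optimal flow uses at most $6D$ box arcs, and Lemma 2 finds one.

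Since the prices lie in $B$, the decided arcs of $F$ satisfy CS when they are restored. Removing the root, restoring the supplies and resetting the undecided arcs leave $\|g\|\le6D+3D+2D$. So at most $6D$ primal-dual iterations remain. □

PROPOSITION 2. *With polynomially many processors, the method finds an optimal flow and optimal prices for a feasible problem (LNF) in time $\tilde O(m^{1-\gamma})$, with high probability.*

*Proof.* Steps 1–3 take time $\tilde O(\tau+\epsilon^{-4}m^{1/4})=\tilde O(\epsilon W)$, except that the case $\lambda=0$ ends the recursion in time $\tilde O(\epsilon m)$.

Let $m'$ be the bound on component size in Lemma 4. By concavity,

$$m^{1-\gamma}-(m')^{1-\gamma}\ge(1-\gamma)\,\epsilon\,(m-m').$$

In both cases of that lemma, the phase therefore takes time $\tilde O(m^{1-\gamma}-(m')^{1-\gamma})$, excluding the recursive calls. These bounds telescope along each branch of the recursion.

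Simultaneous subproblems are arc-disjoint, so the processor bound is polynomial. Each randomized step can be repeated in parallel until its failure probability is exponentially small in the original input size. □

## 4. An auction on a large price grid

Throughout this section the network is rooted and feasible. We write $\operatorname{dist}(x,P)$ for the distance from a number to a set.

LEMMA 6. *Let $P$ be a set of polynomially many integers containing 0, and let $0<\delta<1$. In deterministic time $\tilde O(\delta^{-3})$ one can find an integer flow $f$ and integer prices $p$ such that $\sum_{i\ne0}|g_i|\le\delta m$ and every unblocked step into a node $j$ has reduced cost at least $-\sigma_j$, where*

$$\sigma_j=\max\{1,\ \operatorname{dist}(p_j,P)/(5m^2)\}.$$

*Proof.* Let $\Omega$ be the least power of two exceeding $2m(1+\max|a_{ij}|)$. The *grid* consists of the numbers in $[-\Omega,\Omega]$ of the form $y+z2^e$, where $y\in P$ and $z,e$ are integers with $|z|\le20m^2$ and $0\le e\le\log_2\Omega$. It has polynomial size. The gap following a grid point $x$ is at most $\max\{1,\operatorname{dist}(x,P)/(5m^2)\}$. To see this, take the nearest $y$ and the least $e$ with $10m^22^e\ge|x-y|$.

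Give each node $i\ne0$ a *local price* $\pi_{ie}$ on the grid for each incident arc $e$. The root has local prices 0. An arc $e=(i,j)$ carries flow 1 exactly when $\pi_{ie}>a_{ij}+\pi_{je}$.

At *position* 0, all local prices of $i$ equal $-\Omega$. Each subsequent position raises one of them to the next grid point, in cyclic order, until all equal $\Omega$. A position vector $k$ thus defines a flow. If $p_i$ is the least local price of $i$, then the asserted bound on reduced costs holds. It remains to make the surplus small. Below, surpluses and norms refer to nonroot nodes only.

Raising one local price of $i$ lowers $g_i$ by at most 1 and lowers no other surplus. Also, suppose two systems of local prices have surpluses $g$ and $g'$. If the first system is at least the second on a set $S$, and at most the second outside $S\cup O$, then comparing flows across the boundary of $S$ gives

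$$g(S)\le g'(S)+\operatorname{vol}(O).\tag2$$

*Equilibria.* Let $J=\prod_i[x_i,y_i]$ be a range of positions. Call $k\in J$ an *equilibrium* of $J$ if $g_i>0$ implies $k_i=y_i$ and $g_i<0$ implies $k_i=x_i$. One exists: start at the bottom of $J$ and advance nodes with positive surplus for as long as possible.

For any supplies, an equilibrium minimizes $\|g\|$ over $J$. Indeed, given $k'\in J$, apply (2) to $S=\{i\mid k_i>k'_i\text{ or }g_i>0\}$. This shows that the total positive surplus at $k$ is at most that at $k'$, and the negative surplus is treated symmetrically. Denote the minimum by $e(J)$.

For the full range, $e(J)=0$. Otherwise, feasibility gives an unblocked path whose first price exceeds its last by at least $\Omega$. But the bound on reduced costs limits this difference to $m\max|a_{ij}|+m+\Omega/5<\Omega$.

*Halving a range.* Initially mark the two ends of each interval of $J$. Perform $H$ successive *trials*. In a trial, each pair (node, incident arc) has its own position, which is a mark, and the pair takes its local price from that position. All pairs start at the bottom. A *move* of node $i$ advances one of its pairs to the next mark, in cyclic order. In each round, every node with $g_i>0$ makes $g_i$ moves, or as many as remain.

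Each node will have at most $H+2$ marks, so only $O(mH)$ moves are available. After $O(H/\delta')$ rounds, the nodes not at the top have total positive surplus at most $\delta'm$, and we stop. A node with negative surplus has never moved.

Let $[\alpha_i,\alpha'_i]$ be the smallest interval containing the positions of the pairs at $i$. If its length is 1, the local prices of $i$ coincide with those of one of its ends, and we replace the interval by that end. If its length is greater, call $i$ *blurred* and mark the rounded midpoint for later trials. The blurred intervals of a node are distinct intervals of a bisection tree. Hence any position lies in $\tilde O(1)$ of them.

Let $\mu_i$ be a median of the $H$ values of $\alpha_i$. Put $J^-=\prod_i[x_i,\mu_i]$ and $J^+=\prod_i[\mu_i,y_i]$. We claim that

$$e(J^\pm)\le e(J)+O(\delta'm)+\tilde O(m/H).\tag3$$

Let $k$ be an equilibrium of $J^-$, with surplus $g$, and put $X=\{i\mid g_i>0,\ \mu_i<y_i\}$. For a given trial, let $O$ be the set of blurred nodes with $k_i\in[\alpha_i,\alpha'_i]$. Let $S$ consist of the nodes outside $O$ for which either $k_i>\alpha'_i$, or $i\in X$ and $k_i=\alpha'_i$.

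Outside $S\cup O$ we have $k_i\le\alpha_i$. The nodes of $S$ have $g_i\ge0$ and are not at the top in the trial. Thus (2) gives $g(S)\le\delta'm+\operatorname{vol}(O)$.

Each $i\in X$ has $k_i=\mu_i$, so it belongs to $S\cup O$ in at least half the trials. Using $g_i\le d_i$ on $O$ and averaging over the trials, we obtain

$$g(X)\le2\delta'm+\tilde O(m/H).$$

If the surpluses in $X$ are subtracted from the supplies, $k$ becomes an equilibrium of $J$. Its minimizing property gives $e(J^-)\le e(J)+2g(X)$, which proves (3) for $J^-$. For $J^+$, reverse the inequalities and use the fact that nodes with $\alpha_i>x_i$ have nonnegative surplus in the trial.

Keep whichever of $J^-$ and $J^+$ has the smaller sum of interval lengths. After $\tilde O(1)$ halvings, a single position vector remains. Choosing $H$ and $1/\delta'$ to be suitable polylogarithmic multiples of $1/\delta$ makes its surplus at most $\delta m$. The total number of rounds is $\tilde O(H^2/\delta')=\tilde O(\delta^{-3})$. □

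## 5. Prediction of prices

The auction is accurate only near $P$. We now show how to place $P$ near an unknown price vector $p^*$ of a rooted network. Let $r^*$ be its reduced costs. In each round $t$ we choose a set $P_t$ and then observe an arbitrary integer vector $p^t$ with $p^t_0=0$.

Fix the constants

$$\kappa=2^{80},\qquad R=\kappa^5,\qquad S=5000,\qquad K=2(1+6S),\qquad C=4K,$$

and put

$$I=\lfloor\tfrac1{10}\log_Rm\rfloor,\qquad T=R^I\le m^{1/10},\qquad h=\lfloor2^{I/10}\rfloor=\Theta(m^\beta).$$

We assume that $I\ge1$.

Divide the rounds $1,\ldots,T$ recursively into *windows*. Level 0 has one window. Each window of level less than $I$ has $R$ equal consecutive *children*, and the windows of level $I$ are single rounds.

**Prediction rule**

Each window $w$ receives, at its start, a symmetric set of integers $D_w$. At level 0, this set consists of 0 and the numbers $\pm a_{ij}$.

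Let $\Sigma_w$ be the set of sums of $K$ elements of $D_w$. Store it in a balanced search tree with at most $m$ keys per tree node. At the start of a child $w'$ of $w$, search this tree for every difference of two prices observed so far, in the same round or in different rounds. Form $D_{w'}$ by adding to $D_w$ all keys of the visited tree nodes, together with their negatives.

In round $t$, let $P_t$ consist of all sums $o+x$, where $x\in\Sigma_{\{t\}}$ and $o$ is 0 or a previously observed price.

At most $2mT$ prices are observed. By induction on the level, $|D_w|\le m^4$: a search then visits at most $C$ tree nodes, so each level adds at most $2Cm(2mT)^2$ numbers. Thus the rule uses polynomially many processors and time $\tilde O(1)$ per round.

Everything else in this section belongs to the analysis. Fix $p^*$ and the sequence of observations. Put

$$\varepsilon_i(t)=\min_{t'\le t}|p_i^{t'}-p_i^*|,$$

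with $\varepsilon_i(0)=\infty$ for $i\ne0$ and $\varepsilon_0(0)=0$. Write $\varepsilon_i(w)$ for the value at the last round of $w$.

For a window $w$ of level $\ell$ and $\lambda\ge0$, define a graph $\Gamma(w,\lambda)$ on the nonroot nodes. Nodes $i$ and $j$ are *linked* if

$$\operatorname{dist}(p_i^*-p_j^*,D_w)\le K^\ell\lambda.$$

Links persist when $\lambda$ increases and when we pass to a child. The pair $(i,j)$ *fails* at a child $w'$ of $w$ if, for some $\lambda\ge\max\{\varepsilon_i(w'),\varepsilon_j(w')\}$, its nodes are within $K$ links in $\Gamma(w,\lambda)$ but are not linked in $\Gamma(w',\lambda)$.

LEMMA 7. *Each pair fails at no more than $C$ children of a window.*

*Proof.* Let $x=p_i^*-p_j^*$, and let the parent $w$ have level $\ell$. Call a node of its search tree *open* once it lies on the search path of an observed difference. The open nodes on the search path of $x$ form an initial segment of that path.

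Suppose the pair fails at $w'$, for the value $\lambda$. The interval of radius $K^{\ell+1}\lambda$ about $x$ contains an element of $\Sigma_w$, but no key of a node that is open at the start of $w'$. The search path of $x$ contains the nearest element of $\Sigma_w$, so it is not entirely open.

By the end of $w'$, some observed difference is within $2\lambda$ of $x$. No previously open key lies between these two numbers. The search for that difference therefore follows the search for $x$ through the open nodes, and opens the next one. This can happen at most $C$ times. □

Call a node *fresh* for $(t,\lambda)$ if $\varepsilon_i(t-1)>\lambda\ge\varepsilon_i(t)$. The next lemma says that passing to a child usually shortens chains of links between fresh nodes.

LEMMA 8. *In each window of positive level, some nonroot nodes can be designated as busy so that the following hold.*

*(a) Let $X_t$ be the set of nodes that are busy in more than $I/20$ of the windows containing $t$. The average of $\operatorname{vol}(X_t)$ over $t$ is at most $4m2^{-I}$.*

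*(b) Let $w'$ be a child of $w$, let $t\in w'$, and let $i,j$ be fresh for $(t,\lambda)$ and not busy in $w'$. If they are within six links in $\Gamma(w,\lambda)$, then they are within two links in $\Gamma(w',\lambda)$.*

*Proof.* We give a random construction. In each window, every nonroot node has a *weight* $\omega_i$ and an integer *rank*. There is also a collection of *beacons*, each placed at a node and carrying a rank. We maintain the following invariant:

$$\text{in }\Gamma(w,\varepsilon_i(w)),\text{ node }i\text{ is linked to a beacon of the same rank as }i.\tag4$$

At level 0, we set $\omega_i=d_i$, place a beacon at every node, and give everything rank 0.

*Subscriptions.* Given the data for $w$, give its beacons independent *heights* in $\{0,\ldots,S\}$, with probability $\kappa^{-k}$ of height at least $k$. The *promoted rank* of a beacon is its rank plus one if its height is $S$, and its rank otherwise.

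Put $\varrho_k=1+6k$. For a node $i$, the *$k$-entry value* of a beacon is the least $\lambda$ for which the beacon is within $\varrho_k$ links of $i$ in $\Gamma(w,\lambda)$. Ties between beacons are broken in a fixed order. A node $i$ of rank $\rho$ *subscribes* to the following beacons.

- For each $0\le k<S$, list the beacons of rank $\rho$ and height at least $k$ by increasing $(k+1)$-entry value. Node $i$ subscribes to them up to and including the first of height greater than $k$, or to all of them if there is none.
- Among the beacons of promoted rank greater than $\rho$, node $i$ subscribes to the one with least $S$-entry value. This is its *target*. Denote that value by $\theta_i$, with $\theta_i=\infty$ if there is no target.

Each list contributes at most $\kappa$ subscriptions in expectation. So each node has at most $S\kappa+1$ subscriptions in expectation.

Suppose that $\max\{\varepsilon_i(w),\varepsilon_j(w)\}\le\lambda<\min\{\theta_i,\theta_j\}$ and that $i,j$ are within six links in $\Gamma(w,\lambda)$. We claim that they subscribe to a common beacon whose $S$-entry values for both are at most $\lambda$.

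Their ranks are equal, say to $\rho$, since otherwise (4) would put a beacon of higher rank within seven links of one of them. Take the largest $k$ for which some beacon of rank $\rho$ and height at least $k$ is within $\varrho_k$ links of $i$ or $j$ in $\Gamma(w,\lambda)$. Such a $k$ exists by (4), and $k<S$ because $\lambda<\theta_i,\theta_j$. This beacon is within $\varrho_{k+1}$ links of both nodes, while no beacon of rank $\rho$ and height greater than $k$ is within that distance of either. Both nodes therefore subscribe to it, which proves the claim.

*Hubs and penalties.* Fix a child $w'$ and a beacon with a nonempty set $Y$ of subscribers. The *priority* of $i\in Y$ is the larger of $\varepsilon_i(w')$ and the $S$-entry value of the beacon for $i$. Sort $Y$ by increasing priority. Its *head* is the shortest initial segment of weight at least $\phi\,\omega(Y)$, where $\phi=\sqrt{C/R}$.

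As the *hub* of the beacon, choose a member $j$ of the head that minimizes the weight of the nodes $i\in Y$ for which $(i,j)$ fails at $w'$. *Penalize* these nodes, and also penalize all members of the head except the last.

An unpenalized subscriber has priority $\lambda$ at least that of the hub. The two are within $2\varrho_S=K$ links in $\Gamma(w,\lambda)$, and their pair does not fail. Thus

$$\text{an unpenalized subscriber of priority }\lambda\text{ is linked to the hub in }\Gamma(w',\lambda).\tag5$$

The chosen hub is at least as good as a member of the head drawn in proportion to weight. By Lemma 7, the weight penalized on account of this beacon, summed over all children, is at most

$$(\phi R+C/\phi)\,\omega(Y)=2\sqrt{CR}\,\omega(Y).$$

We also penalize $i$ in $w'$ if $\varepsilon_i(w')<\theta_i<\varepsilon_i(t_0-1)$, where $t_0$ is the first round of $w'$. This happens in at most one child.

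*Data for the child.* Multiply the weight of each penalized node by $\kappa$, once. Keep the old beacons. For each old beacon that has a hub, add a beacon at the hub with the promoted rank.

An unpenalized node with $\theta_i\le\varepsilon_i(w')$ *rises* to the promoted rank of its target. All other nodes keep their ranks. The invariant (4) is preserved, by (5) for rising nodes and by persistence of links for the others. Call a node *busy* in $w'$ if it is penalized or rises.

To prove (b), note that a fresh node which is not busy satisfies

$$\theta_i\ge\varepsilon_i(t_0-1)\ge\varepsilon_i(t-1)>\lambda\ge\varepsilon_i(w')\ge\varepsilon_i(w).$$

The claim gives a common beacon for $i$ and $j$, for which both priorities are at most $\lambda$. By (5), both nodes are linked to its hub in $\Gamma(w',\lambda)$.

To prove (a), observe that our constants satisfy

$$\kappa\big(2\sqrt{CR}(S\kappa+1)+1\big)\le R.$$

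Hence the expected total weight of a uniformly random child is at most twice that of its parent. In a random round, the expected total weight is at most $2m2^I$. The expected volume of the nodes penalized more than $I/40$ times is therefore at most $2m2^I\kappa^{-I/40}=2m2^{-I}$.

Next consider the sum of $\kappa^{S\cdot\text{rank}}$ over the beacons. It starts at no more than $2m\le\kappa^{101I}$, and its expectation at most triples from parent to child. The probability that a given round has a beacon of rank greater than $I/40$ is thus at most $3^I\kappa^{101I-125I}\le2^{-I}$. If there is no such beacon, no node has risen more than $I/40$ times, by (4).

Adding the two bounds proves (a) in expectation, and hence for some outcome of the construction. □

Different nodes of a path may be busy at different levels. The following lemma shows that their delays do not accumulate.

LEMMA 9. *Consider at most $h+1$ consecutive integer points, each of which is busy at no more than $b$ of the levels $1,\ldots,I$. Suppose a relation "close at level $\ell$" has these properties:*

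- *Equal or adjacent points are close at level 0, and closeness persists at higher levels.*
- *If $x,z$ are not busy at level $\ell$ and are joined by a chain of three pairs that are close at level $\ell-1$, then $x,z$ are close at level $\ell$.*

*If $I>2\log_2h+12b$, then the first and last points are close at level $I$.*

*Proof.* Call a point *calm* at $\ell$ if, for every $1\le\ell'\le\ell$, it is busy at no more than a quarter of the levels $\ell',\ldots,\ell$. A point fails to be calm at no more than $4b$ levels. Indeed, working downward, we can cover those levels by disjoint intervals in each of which it is busy more than a quarter of the time.

Suppose the conclusion fails. We construct nested pairs that are not close at levels $I,I-1,\ldots,0$, starting with the two ends. Let $(x,z)$ be the pair at level $\ell$. If $x$ or $z$ is busy at $\ell$, keep the same pair, and call this a *wait*.

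Otherwise, let $y$ be the last point of $(x,(x+z)/2]$ that is calm at $\ell-1$, or $x$ if there is none. Let $y'$ be the first point of $((x+z)/2,z)$ that is calm at $\ell-1$, or $z$ if there is none. One of $(x,y)$, $(y,y')$, $(y',z)$ is not close at level $\ell-1$. Take it as the next pair.

The first and third choices at least halve the length, so they occur at most $\log_2h$ times. With the second choice, no interior point is calm at $\ell-1$. The final pair has an interior point, which is interior to all the pairs. So the second choice occurs at most $4b$ times.

The two original ends cause at most $2b$ waits. Every other endpoint is calm when introduced, so it is busy during at most a quarter of the levels at which it serves. These endpoints cause at most $I/4$ waits on each side. Altogether,

$$I\le\log_2h+6b+I/2,$$

contrary to the hypothesis. □

PROPOSITION 3. *For every $p^*$ and every sequence of observations, there are sets $X_t$ of nonroot nodes, of average volume at most $4m2^{-I}$, with the following property. Suppose a simple path of at most $h$ steps leads from the root to $v$ and avoids $X_t$. If $|r_e^*|\le\lambda$ on its arcs and $|p_i^t-p_i^*|\le\lambda$ on its nodes, then*

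$$\operatorname{dist}(p_v^*,P_t)\le4m\lambda.$$

*Proof.* Take the sets of Lemma 8. Let $u$ be the last node of the path with $\varepsilon_u(t-1)\le\lambda$. The root qualifies, so $u$ exists. If $u=v$, we are done.

Otherwise, all nodes after $u$ are fresh for $(t,\lambda)$. Call two of them close at level $\ell$ if they are within two links in $\Gamma(w,\lambda)$, where $w$ is the window of level $\ell$ containing $t$. Consecutive nodes are linked at level 0. By Lemma 8(b), we may apply Lemma 9 with $b=I/20$, since $2\log_2h+12b\le0.8I$.

Thus $v$ is within two links of the successor of $u$ in $\Gamma(\{t\},\lambda)$. Add the two corresponding elements of $D_{\{t\}}$, and the signed cost of the arc after $u$, to the best earlier observation of $u$ (to 0 if $u$ is the root). The result belongs to $P_t$ and is within $\lambda+3K^I\lambda\le4m\lambda$ of $p_v^*$. □

## 6. Validity of the price comparisons

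We first combine the auction with the prediction rule.

LEMMA 10. *For a feasible rooted network, one can compute in deterministic time $\tilde O(m^{1/5})$ numbers $\bar f_e\in[0,1]$, for the arcs incident to the root, such that some optimal flow $f^*$ satisfies*

$$\sum_{e\text{ incident to }0}|\bar f_e-f_e^*|=O(m^{1-\beta}).$$

*Proof.* The statement is trivial for bounded $m$, so assume $I\ge1$. Number the arcs $0,\ldots,m-1$ and replace each cost $a_e$ by $2m(2^{m+1}a_e+2^e)$. Every simple cycle now has cost at least $2m$ in absolute value. An integer optimal flow for the new costs is also optimal for the old ones. Fix an optimal pair $(f^*,p^*)$ for the new costs, with $f^*$ integer.

In round $t$, obtain $P_t$ from the prediction rule and apply Lemma 6 with $\delta=1/h$. Denote the result by $(f^t,p^t)$, and use $p^t$ as the observation. Output the average of $f^1,\ldots,f^T$. The time is $\tilde O(Th^3)=\tilde O(m^{1/5})$.

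Decompose $f^*-f^t$ into arc-disjoint paths and cycles. There are at most $m/h$ paths, and at most $m/h$ cycles with more than $h$ arcs. We claim that every other cycle through the root meets $X_t$.

Consider such a cycle, and let $\sigma$ be the largest $\sigma_j$ on it, attained at $v$. Put $y=p^t-p^*$. Each step of the cycle has reduced cost at least $-\sigma$ at $p^t$, and at most zero at $p^*$. Hence a step from $i$ to $j$ along an arc $e$ satisfies

$$y_j-y_i\ge|r_e^*|-\sigma.$$

Since $y_0=0$, summing along the cycle gives $\sum_e|r_e^*|\le h\sigma$ and $|y_i|\le h\sigma$ at all its nodes.

The sum of the $|r_e^*|$ is the absolute cost of the cycle, which exceeds $h$. Thus $\sigma>1$, so $\operatorname{dist}(p_v^t,P_t)=5m^2\sigma$. It follows that

$$\operatorname{dist}(p_v^*,P_t)\ge(5m^2-h)\sigma>4mh\sigma.$$

If the cycle avoided $X_t$, this would contradict Proposition 3 with $\lambda=h\sigma$. The claim follows.

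Each path or cycle contains at most two arcs at the root. The error in round $t$ is therefore at most $4m/h+2\operatorname{vol}(X_t)$. Its average is $O(m/h)=O(m^{1-\beta})$. □

*Proof of Proposition 1.* If $\theta_i$ lies outside $[l_i,u_i]$, replace it by the nearest end. Let $M=\lceil m^{\beta/3}\rceil$. Replace each arc by $M$ copies, and multiply the supplies by $M$. Add a root of supply zero, and at each node $i$ add:

- $2Md_i$ copies of each box arc;
- $d_i$ *test arcs* $(i,0)$ of cost $\theta_i$, and $d_i$ test arcs $(0,i)$ of cost $-\theta_i$.

This network is feasible and has $O(Mm)$ arcs. Apply Lemma 10, in time $\tilde O(m^{1/4})$, and let $p$ be optimal prices.

Let $y_i$ be the net flow from $i$ to the root along test arcs in the optimal flow of that lemma, and let $\bar y_i$ be its estimate. Then

$$\|\bar y-y\|=O(Mm^{1-\beta})=O(m^{1-2\beta/3}).$$

By CS, $y_i=d_i$ if $p_i>\theta_i$, and $y_i=-d_i$ if $p_i<\theta_i$. Also $p\in B$, since no node can send or receive more than $Md_i$ net units along its arcs to the root.

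Define $B'$ by imposing $p_i\ge\theta_i$ when $\bar y_i>-d_i/2$, and $p_i\le\theta_i$ when $\bar y_i<d_i/2$. Every node receives at least one of these constraints. A node at which $p$ violates a new constraint has $|\bar y_i-y_i|\ge d_i/2$. So the set $X$ of such nodes has volume at most $2\|\bar y-y\|$.

Average the optimal flow over the $M$ copies of each original arc. The result satisfies CS with $p$, and it satisfies (1) for the supplies $s-y/M$. By Lemma 1(c) and (a), some flow satisfies CS with $p$ and has, for the original supplies,

$$\|g\|\le\Delta(B)+2\|y\|/M\le\Delta(B)+4m/M.$$

Lemma 1(b) now gives

$$\Delta(B')\le\Delta(B)+4m/M+2\operatorname{vol}(X)=\Delta(B)+O(m^{1-\beta/3}).$$

Finally, if $B$ is the whole space there are no box arcs, so $\sum_iy_i=0$. Let $V$ be the volume of $\{i\mid\bar y_i>-d_i/2\}$. For large $m$,

$$-m/4\le\sum_i\bar y_i\le V-(2m-V)/2,$$

so $V\ge m/2$. The other bound is symmetric. □

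## 7. Combination with sampling for the assignment problem

An assignment problem may have $n^2$ arcs, so Proposition 2 does not directly give time sublinear in $n$. We solve a short sequence of sparse problems instead. Forbidden pairs can be given a sufficiently large cost, so we assume that all pairs are present. Put $\phi=n^{-\gamma/3}$, and initially give every pair weight 1.

**Typical sampling iteration**

Draw $\Theta(\phi^{-1}n\log n)$ pairs independently, in proportion to their weights, and add the pairs of one fixed assignment. Solve the problem on these pairs by Proposition 2.

By a shortest path computation, find prices whose reduced costs are zero on the resulting assignment and nonnegative on all the selected pairs. Such prices exist because the upper bounds on the flows are redundant. Let $F_t$ be the set of all pairs with negative reduced cost, and double their weights.

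PROPOSITION 4. *With polynomially many processors, an $n\times n$ assignment problem with arbitrary $L$-bit integer costs can be solved exactly in time $\tilde O(n^{1-\gamma/3})$, with high probability.*

*Proof.* Perform $\lceil\phi^{-1}\log_2n\rceil$ sampling iterations. Their total time is

$$\tilde O\big(\phi^{-1}(n/\phi)^{1-\gamma}\big)=\tilde O(n^{1-\gamma/3}).$$

The set of pairs with negative reduced cost is determined by the position of the prices relative to $n^2$ hyperplanes in $\mathbb R^{2n}$. There are thus $n^{O(n)}$ possible sets. By a union bound, with high probability each sample meets every such set of relative weight at least $\phi$. Since $F_t$ misses its sample, it has relative weight less than $\phi$.

The final total weight is therefore polynomial in $n$, and each pair belongs to $O(\log n)$ of the sets $F_t$. Consequently some $F_t$ contains only $O(\phi n)$ pairs of a fixed optimal assignment.

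The assignment found in iteration $t$ avoids $F_t$ and, by CS, is optimal among those that do. Run the procedure of Lemma 2 for all $t$ in parallel, and stop when one of them reaches an optimal assignment. This takes time $\tilde O(\phi n)=\tilde O(n^{1-\gamma/3})$. One more shortest path computation gives optimal prices. □
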